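\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\textit{Proof of #1:}}\hspace{0.5em}}{\hfill$\square$\vspace{1ex}}

\title{\LARGE \bf Limits of Zero-Mean Pulsatile Feedback against Noise-Induced Seizures in Bistable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

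\begin{abstract}
Zero-mean pulsatile feedback can enlarge the basin of attraction of the healthy state in bistable models of epilepsy, which suggests that it should make seizures rarer. This paper tests that expectation under weak isotropic additive noise. Seizure onset is modeled as exit from a bounded region, and performance is measured by the barrier, the exponent of the mean time to onset. For every smooth system in any dimension, we bound the barrier under all feedback whose gain has bounded accumulated trace, whatever its waveform, amplitude, and frequency. The bound involves only the region and the divergence of the vector field. It is sharp when the region is a ball and the divergence is radial, nondecreasing, negative at the center, and satisfies a convexity condition. This gives the exact optimum for linearly coupled networks of $N$ subcritical Hopf oscillators with a common cubic coefficient. At fixed positive mean damping and for a large enough ball, the optimum grows linearly in $N$. For a single population the outcome is the opposite. On nine tenths of the bistable parameter range, and for onset thresholds from the unstable cycle to halfway to the seizure cycle, every nonzero periodic scalar gain of zero mean strictly lowers the barrier, even if it enlarges the basin.
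\end{abstract}

\section{Introduction}
In bistable models of epilepsy, a seizure begins when fluctuations carry the state from a healthy equilibrium toward a coexisting limit cycle~\cite{kalitzin,benjamin}. A small basin of attraction is therefore read as a sign of high susceptibility~\cite{qin2024}. Zhao and Qin~\cite{zhao} recently showed that pulses with zero-mean gain, a model of charge-balanced stimulation, enlarge this basin at the onset of stimulation. They propose basin enlargement as a mechanism for reducing seizure frequency, and they leave noise and coupled populations open.

We study the time to seizure directly. Under weak noise, its mean is exponentially large, and the exponent is called the barrier. Two questions arise. Does a larger basin come with a higher barrier? And how high a barrier can any zero-mean stimulation produce? Averaging alone answers neither in general, since slow, resonant, and aperiodic waveforms must also be considered.

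\textbf{Related work.}
Control by zero-mean gains is known as vibrational control. Meerkov~\cite{meerkov} showed that a nonderogatory linear system can be stabilized in this way exactly when its trace is negative. Averaging over rotations achieves stabilization by noise~\cite{acw} and by deterministic gains~\cite{cdi}. The nonlinear extensions in~\cite{bbm,qin2023} concern local stability. Residence time control~\cite{mr} and exactly charge-balanced control~\cite{ruan} have been developed for linear systems.

The effect of periodic modulation on escape has been studied by asymptotic and numerical methods~\cite{smelyanskiy,dykman,assaf}. In particular, the barrier is found to drop under weak modulation~\cite{smelyanskiy} and, in a population model, under very slow and very fast modulation~\cite{assaf}. Symmetrization~\cite{atl} gives rigorous bounds when the whole drift is divergence free: see Iyer, Novikov, Ryzhik, and Zlato\v{s}~\cite{inrz} for steady flows and Hess-Childs, Raqu\'epas, and Rowan~\cite{hrr} for time-dependent ones. That setting has no attracting state, and it excludes the alternating compression and expansion produced by a zero-mean gain.

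\textbf{Contribution.}
First, we bound the barrier of an arbitrary smooth system in a bounded region, uniformly over all inputs with a given bound on the accumulated trace of the gain (Theorem~\ref{thm:limit}). The main new step is to follow the largest amplitude reachable with a given perturbation energy and to take the \emph{harmonic} time average of its square. Second, for the model~\eqref{eq:single} of~\cite{zhao} with $-0.9a^2b\le\sigma<0$ and onset threshold in $[\rho_-,a]$, we prove that every nonzero periodic zero-mean scalar gain makes onset exponentially faster (Theorem~\ref{thm:single}). On the remaining tenth of the bistable range, we prove only that the barrier cannot rise by more than $3\%$. Third, we design zero-mean pulses between coordinates (Theorem~\ref{thm:design}). They show that the general bound is sharp on balls when the divergence is radial and satisfies sign, monotonicity, and convexity conditions (Theorem~\ref{thm:optimal}). This is a nonlinear, stochastic counterpart of Meerkov's trace criterion.

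\section{Problem Formulation}
Following~\cite{zhao}, one population is described by
\begin{equation}\label{eq:single}
\dot z=\bigl(i\omega+h(|z|^2)\bigr)z,\qquad h(\rho)=\sigma+2ab\rho-b\rho^2,
\end{equation}
where $z\in\mathbb C\cong\R^2$, $a,b>0$, and $-a^2b<\sigma<0$. Let $\lambda=\sqrt{a^2+\sigma/b}$ and $\rho_\pm=a\pm\lambda$. The origin is the healthy state, $|z|^2=\rho_+$ is the seizure cycle, and the unstable cycle $|z|^2=\rho_-$ separates them.

To include networks and noise, we consider
\begin{equation}\label{eq:sde}
dz=\bigl(F(z)+u(z,t)\bigr)dt+\varepsilon\,dW,\qquad z\in\R^n,
\end{equation}
where $F$ is smooth and $W$ is a standard Brownian motion. Seizure onset is the first exit time $\tau$ from a bounded open set $D\ni0$. Unless stated otherwise, $z(0)=0$.

\begin{definition}[Barrier]
The barrier under the input $u$ is
\begin{equation*}
\CB(u):=\limsup_{\varepsilon\to0}\varepsilon^2\log\EE\tau .
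\end{equation*}
\end{definition}

For example, take the system~\eqref{eq:single} with $u=0$ and $D=\{|z|^2<\rho_1\}$. Let $U(\rho)=-\int_0^\rho h$. Since $|z|^2$ is a scalar diffusion,
\begin{equation*}
\EE\tau=\frac1{2\varepsilon^2}\int_0^{\rho_1}\!\!\int_0^\rho e^{(U(\rho)-U(\rho'))/\varepsilon^2}d\rho'\,\frac{d\rho}{\rho}.
\end{equation*}
For every threshold $\rho_1\in[\rho_-,a]$, Laplace's method gives
\begin{equation}\label{eq:B0}
\lim_{\varepsilon\to0}\varepsilon^2\log\EE\tau=B_0:=U(\rho_-)=b\rho_-^2\bigl(a-\tfrac23\rho_-\bigr).
\end{equation}

\begin{definition}[Admissible inputs]
Inputs $u(z,t)$ are smooth in $z$, with $u$ and $\partial_zu$ piecewise continuous in $t$. For $Q\ge0$, we write $u\in\CU_Q$ if $\dv u(z,t)\ge-n\kappa(t)$ on $D$ for some piecewise continuous $\kappa$ satisfying
\begin{equation}\label{eq:Q}
\Bigl|\int_{t}^{t'}\kappa\Bigr|\le Q\qquad\text{for all }0\le t<t'.
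\end{equation}
\end{definition}

For $u=-K(t)z+v(t)$, one takes $\kappa=\tr K/n$. Thus every periodic matrix gain of zero mean belongs to some $\CU_Q$. For the zero-mean pulses of~\cite{zhao}, $Q$ is the area of one phase. All open-loop waveforms $v$, all traceless gains, and all divergence-free nonlinear feedback belong to $\CU_0$.

\textbf{Objective:} We aim to determine the largest barrier that admissible inputs can produce, and to decide whether the pulses that enlarge the basin of~\eqref{eq:single} improve on $B_0$.

\section{Zero-mean feedback in general systems}\label{sec:general}
For a Borel set $S$ of finite volume $|S|$, let $S^*$ be the centered open ball of the same volume, and let $\rho_S$ be its squared radius. We call a continuous function $p$ on $[0,\rho_D]$ a \emph{contraction profile} if $\rho\,p(\rho)$ is concave and Lipschitz, and
\begin{equation}\label{eq:profile}
-\frac1{n|S|}\int_S\dv F\le p(\rho_S)
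\end{equation}
for all $S\subseteq D$ with $|S|>0$. We write $p^+=\max\{p,0\}$.

\begin{theorem}[Upper bound on the barrier]\label{thm:limit}
For every contraction profile $p$ and every $Q\ge0$,
\begin{equation*}
\limsup_{\varepsilon\to0}\varepsilon^2\log\sup_{u\in\CU_Q,\ z(0)\in D}\EE\tau\le\int_0^{\rho_D}p^+(\rho)\,d\rho .
\end{equation*}
\end{theorem}

The right-hand side does not depend on $Q$. The supremum is taken before the limit, so the input may be tuned to the noise level.

\begin{remark}\label{rem:profiles}
A profile always exists: the constant $\sup_D(-\dv F)/n$ is one. A sharper choice is available if $\dv F(z)\ge\delta(|z|^2)$ on $D$, with $\delta$ Lipschitz and nondecreasing. Then $\int_S\dv F\ge\int_{S^*}\delta(|z|^2)$, so~\eqref{eq:profile} holds for
\begin{equation}\label{eq:pdelta}
p(\rho)=-\int_0^1\delta(\rho r^2)\,r^{n-1}dr .
\end{equation}
Here $\rho\,p(\rho)$ is concave whenever $\rho\,\delta(\rho)$ is convex. For $n=2$ it equals $-\frac12\int_0^\rho\delta$ and is always concave.
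\end{remark}

\subsection{Proof of Theorem~\ref{thm:limit}}
Extend $\rho\,p(\rho)$ affinely to a concave Lipschitz function on $[0,\infty)$. Then $p$ is bounded. The map $y\mapsto p(|y|^2)y$ is globally Lipschitz, since its symmetric Jacobian has eigenvalues $p$ and $2(\rho p)'-p$. We first compare~\eqref{eq:sde} with the radial system
\begin{equation}\label{eq:radial}
dy=-\bigl(p(|y|^2)+\kappa(t)\bigr)y\,dt+\varepsilon\,dW .
\end{equation}
The argument adapts the splitting method of~\cite{hrr} to a compressible drift and an absorbing boundary. It uses the Riesz inequality~\cite[Thm.~3.7]{ll}: $\int f_1(f_2*f_3)\le\int f_1^*(f_2^**f_3^*)$ for nonnegative integrable $f_j$, where $f^*$ denotes the symmetric decreasing rearrangement.

\begin{lemma}[Radial comparison]\label{lem:radial}
Let $y(0)=0$. For all $\varepsilon,L>0$ and $z(0)\in D$,
\begin{equation*}
\PP(\tau>L)\le\PP\Bigl(\max_{t\le L}|y(t)|^2\le\rho_D\Bigr).
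\end{equation*}
\end{lemma}

\begin{proof}
Cut off $F+u$ outside $\overline D$, so that it is globally Lipschitz in $z$ for $t\in[0,L]$. Let $t_j=jL/M$ and $\Delta W_j=W(t_{j+1})-W(t_j)$. Let $\Phi_j$ and $\widehat\Phi_j$ be the noiseless flows of~\eqref{eq:sde} and~\eqref{eq:radial} from $t_j$ to $t_{j+1}$. Starting from $Z_0=z(0)$ and $Y_0=0$, define
\begin{equation*}
Z_{j+1}=\Phi_j(Z_j+\varepsilon\Delta W_j),\quad Y_{j+1}=\widehat\Phi_j(Y_j+\varepsilon\Delta W_j).
\end{equation*}
Kill $Z$ at step $j+1$ if the flow line ending at $Z_{j+1}$ is not contained in $D$. Kill $Y$ at that step if $Y_{j+1}\notin D^*$. Let $\mu_j,\nu_j$ be the laws of $Z_j,Y_j$ restricted to survival. Let $\mu_j',\nu_j'$ be their convolutions with the density $\mathcal N$ of $\varepsilon\Delta W_j$.

Write $\mu\preceq\nu$ if $\mu(S)\le\nu(S^*)$ for all $S$. Clearly $\mu_0'\preceq\nu_0'$. We show that both parts of a step preserve this order.

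Suppose $\mu_j'\preceq\nu_j'$. Given $S$, let $S_0$ be the set of points whose flow line stays in $D$ and ends in $S$. We may assume $|S_0|>0$. By Liouville's formula and~\eqref{eq:profile}, its image $S_t$ at time $t$ satisfies
\begin{equation*}
\frac{d}{dt}|S_t|=\int_{S_t}\dv(F+u)\ge-n\bigl(p(\rho_{S_t})+\kappa\bigr)|S_t|.
\end{equation*}
So the radius $r$ of $S_t^*$ obeys $\dot r\ge-(p(r^2)+\kappa)r$. Scalar comparison gives $\widehat\Phi_j(S_0^*)\subseteq S^*\cap D^*$. Hence
\begin{equation*}
\mu_{j+1}(S)=\mu_j'(S_0)\le\nu_j'(S_0^*)\le\nu_{j+1}(S^*).
\end{equation*}

Next suppose $\mu_j\preceq\nu_j$ with $j\ge1$. The measure $\mu_j$ has a density $f$. For every centered open ball $B$, we have $\int_Bf^*=\sup_{|S|=|B|}\mu_j(S)\le\nu_j(B)$. The function $\mathbf 1_{S^*}*\mathcal N$ is continuous and radially nonincreasing, so it is a superposition of indicators of such balls. By the Riesz inequality,
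\begin{equation*}
\mu_j'(S)\le\int(\mathbf 1_{S^*}*\mathcal N)f^*\le\int(\mathbf 1_{S^*}*\mathcal N)\,d\nu_j=\nu_j'(S^*).
\end{equation*}

By induction, $\mu_M(D)\le\nu_M(D^*)$. The concatenated flow lines solve the integral forms of~\eqref{eq:sde} and~\eqref{eq:radial} with $W$ replaced by a step function. By Gronwall's inequality, they converge uniformly to $z$ and $y$ as $M\to\infty$, almost surely. If $\tau>L$, then $Z$ survives for all large $M$. If $Y$ survives for infinitely many $M$, then $\max_{t\le L}|y|^2\le\rho_D$. Fatou's lemma completes the proof.
\end{proof}

Exit of~\eqref{eq:radial} is governed by the scalar control system
\begin{equation}\label{eq:scalar}
\dot r=-\bigl(p(r^2)+\kappa(t)\bigr)r+w(t),
\end{equation}
where $w\ge0$ is piecewise constant. An \emph{excursion} in an open interval $I$ is a solution on a subinterval of $I$ that starts from $r=0$. Its \emph{energy} is $\frac12\int w^2$, and it \emph{reaches} $\bar\rho$ if $r^2=\bar\rho$ at some time. Lemmas~\ref{lem:front} and~\ref{lem:prob} below do not use concavity or~\eqref{eq:profile}. They only require that $p$ be bounded and continuous and that $p(|y|^2)y$ be Lipschitz.

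\begin{lemma}[Reachable amplitude]\label{lem:front}
Suppose that $\kappa$ is bounded on $I$ and that no excursion in $I$ with energy less than $E$ reaches $\bar\rho$. For $s\in(0,E)$ and $t\in I$, let $R(s,t)\in(0,\bar\rho]$ be the supremum of $r(t)^2$ over excursions with energy at most $s$. Then $R$ is nondecreasing in $s$. Almost everywhere, $R$ is differentiable, $R_s>0$, and
\begin{equation}\label{eq:pointwise}
\frac1{R_s}\le p(R)+\kappa+\frac{R_t}{2R}.
\end{equation}
If $\av{\cdot}$ denotes the average over $[t_1,t_2]\subset I$, then for almost every $s$,
\begin{equation}\label{eq:averaged}
\av{1/R_s}\le\av{p(R)}+\av\kappa+\frac{\log\bigl(R(s,t_2)/R(s,t_1)\bigr)}{2(t_2-t_1)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $C=\sup|p|+\sup_I|\kappa|$. Continuing an excursion with $w=0$ shows that $\log R+2Ct$ is nondecreasing in $t$. It is nondecreasing in $s$ by definition. A real function that is nondecreasing in each variable is measurable and totally differentiable almost everywhere~\cite{cc}.

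Take a point of differentiability at which $\kappa$ is continuous. Continuing nearly optimal excursions with a constant $w$ for a time $\Delta$ gives
\begin{multline*}
\sqrt{R(s+w^2\Delta/2,\,t+\Delta)}\\
\ge\sqrt R+\Delta\bigl(w-(p(R)+\kappa)\sqrt R\bigr)+o(\Delta).
\end{multline*}
Therefore, for all $w\ge0$,
\begin{equation*}
p(R)+\kappa+\frac{R_t}{2R}\ge\frac{w}{\sqrt R}-\frac{R_sw^2}{4R}.
\end{equation*}
This forces $R_s>0$, and $w=2\sqrt R/R_s$ yields~\eqref{eq:pointwise}. The integral of the derivative of a nondecreasing function is at most its increment. Applying this to $\log R+2Ct$ gives~\eqref{eq:averaged}.
\end{proof}

The gain appears in~\eqref{eq:averaged} only through its mean. However, $R$ may oscillate strongly in time. The next lemma shows that these oscillations cannot raise the energy needed to exit.

\begin{lemma}[Harmonic averaging]\label{lem:harmonic}
Let $\rho\,p(\rho)$ be concave and Lipschitz. Fix $\bar\rho,\eta>0$ and $Q\ge0$, and set
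\begin{equation*}
E=2\eta+\int_0^{\bar\rho}(p+\eta)^+d\rho .
\end{equation*}
There is $L$ such that, for every $\kappa$ satisfying~\eqref{eq:Q}, some excursion in $(0,L)$ with energy less than $E$ reaches $\bar\rho$.
\end{lemma}

\begin{proof}
Let $c=\eta e^{-2Q-2\sup|p|}$, and choose $L>2$ with
\begin{equation*}
Q+\tfrac12\log(\bar\rho/c)\le\eta(L-2).
\end{equation*}
Suppose that the claim fails for some $\kappa$. Apply Lemma~\ref{lem:front}, averaging over $[1,L-1]$. The input $w=2\sqrt\eta$ on $[\frac12,1]$ shows that $R(s,1)\ge c$ for $s\ge\eta$. Thus, for almost every $s\in(\eta,E)$,
\begin{equation*}
0<\av{1/R_s}\le\av{p(R)}+\eta .
\end{equation*}

Define $H(s)=1/\av{1/R}$, a nondecreasing function with values in $(0,\bar\rho]$. The weight $H/R$ has average one, and the mean of $R$ under this weight is $H$. Jensen's inequality for the concave function $\rho\,p(\rho)$ gives
\begin{equation*}
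H\av{p(R)}=\av{(H/R)\,R\,p(R)}\le H\,p(H).
\end{equation*}
Fatou's lemma, applied to difference quotients of $-1/R$, gives $H'/H^2\ge\av{R_s/R^2}$ almost everywhere. By the Cauchy--Schwarz inequality,
\begin{equation*}
\frac1{H^2}=\av{1/R}^2\le\av{R_s/R^2}\av{1/R_s}\le\frac{H'}{H^2}\bigl(p(H)+\eta\bigr)^+.
\end{equation*}
Multiplying by $H^2$ and integrating over $(\eta,E)$, we obtain $E-\eta\le\int_0^{\bar\rho}(p+\eta)^+=E-2\eta$, a contradiction.
\end{proof}

The last lemma is the usual large-deviation lower bound~\cite{fw}. We include the proof because uniformity in $\kappa$ is needed.

\begin{lemma}[Exit probability]\label{lem:prob}
Let $\kappa$ satisfy~\eqref{eq:Q} and let $0<\rho'<\bar\rho$. Suppose that an excursion in $(0,L)$ with energy at most $E$ reaches $\bar\rho$. Then, for every $y(0)$ and $\varepsilon\le\varepsilon_0$,
\begin{equation*}
\PP\Bigl(\max_{t\le L}|y(t)|^2>\rho'\Bigr)\ge\tfrac12e^{-E/\varepsilon^2},
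\end{equation*}
where $\varepsilon_0>0$ depends only on $n,p,Q,L,\rho'$, and $\bar\rho$.
\end{lemma}

\begin{proof}
Write $y(0)=|y(0)|\mathbf e$ with $|\mathbf e|=1$, and extend $w$ by zero to $[0,L]$. Let $\bar y$ solve~\eqref{eq:radial} from $y(0)$ with $\varepsilon\,dW$ replaced by $w\mathbf e\,dt$. By scalar comparison, $\max_{t\le L}|\bar y|^2\ge\bar\rho$.

Let $g(t)=\exp(-\int_0^t\kappa)\in[e^{-Q},e^Q]$, and set
\begin{equation*}
\widetilde W=W-\frac{\mathbf e}\varepsilon\int_0^{\cdot}w,\qquad X(W)=\max_{t\le L}\Bigl|\int_0^tg^{-1}dW\Bigr|.
\end{equation*}
Let $\Lambda$ be the Lipschitz constant of $p(|y|^2)y$. Gronwall's inequality for $(y-\bar y)/g$ gives $|y-\bar y|\le\varepsilon e^{Q+\Lambda L}X(\widetilde W)$ on $[0,L]$.

By Doob's inequality, the event $\{X(W)\le m\}$ with $m^2=2nLe^{2Q}$ has probability at least $\frac12$. It is invariant under $W\mapsto-W$. The Cameron--Martin formula and $\cosh\ge1$ therefore give $\PP(X(\widetilde W)\le m)\ge\frac12e^{-E/\varepsilon^2}$. It suffices to take $\varepsilon_0me^{Q+\Lambda L}<\sqrt{\bar\rho}-\sqrt{\rho'}$.
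\end{proof}

\begin{pfof}{Theorem~\ref{thm:limit}}
Fix $\eta>0$, and take $E$ and $L$ from Lemma~\ref{lem:harmonic} with $\bar\rho=\rho_D+\eta$. By Lemmas~\ref{lem:radial} and~\ref{lem:prob},
\begin{equation*}
\PP(\tau\le L)\ge\tfrac12e^{-E/\varepsilon^2}
\end{equation*}
for all $u\in\CU_Q$, $z(0)\in D$, and $\varepsilon\le\varepsilon_0$. Since $\CU_Q$ is invariant under time shifts, the Markov property gives $\EE\tau\le2Le^{E/\varepsilon^2}$. Let $\varepsilon\to0$ and then $\eta\to0$.
\end{pfof}

\section{Zero-mean feedback in a single population}
We now return to~\eqref{eq:single} and to the scalar gains of~\cite{zhao}. A gain is called nonzero if it does not vanish almost everywhere.

\begin{theorem}[Loss of barrier]\label{thm:single}
Let $F$ be given by~\eqref{eq:single} and $D=\{|z|^2<\rho_1\}$ with $\rho_-\le\rho_1\le a$. Let $u=-K(t)z$, where $K$ is a nonzero, real, piecewise continuous, periodic function of zero mean.
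\begin{enumerate}
\item[(i)] If $-0.9a^2b\le\sigma<0$, then $\CB(u)<B_0$.
\item[(ii)] If $-a^2b<\sigma<-0.9a^2b$, then $\CB(u)\le1.03B_0$.
\end{enumerate}
\end{theorem}

In case (i), the mean time to onset is exponentially shorter than without stimulation. This is not caused by a threshold placed inside the enlarged basin. For the short periods considered in~\cite{zhao}, the controlled basin boundary stays below $|z|^2=a$, so it is crossed before the threshold $a$ is reached. The state thus leaves the enlarged basin exponentially sooner than it leaves the original basin without control.

\begin{remark}
A gain with mean $k$ is covered by replacing $\sigma$ with $\sigma-k$, also in $\rho_-$ and $B_0$. If $-0.9a^2b\le\sigma-k<0$, the constant gain is therefore the unique maximizer of the barrier among periodic scalar gains with mean $k$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:single}}
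Rescale the state by $\sqrt a$ and time by $a^2b$, which divides all barriers by $a^3b$. We may then assume $a=b=1$. Set
\begin{equation*}
p(\rho)=-h(\rho)=(1-\rho)^2-\lambda^2,\qquad\lambda^2=1+\sigma,
\end{equation*}
for $\rho\le2$, and let $p$ be constant beyond. Up to time $\tau$, the process $e^{-i\omega t}z$ solves~\eqref{eq:radial} with $\kappa=K$ and a new Brownian motion.

The function $\rho\,p(\rho)$ is concave only for $\rho\le2/3$. We therefore replace the harmonic mean by an average adapted to $p$. For $0<x<\rho_-$ and $0<\rho\le1$, write $\xi=1-x\in(\lambda,1)$ and $A(\rho)=\rho(2-\rho)$, and define
\begin{equation*}
\varphi(\rho,x)=
\begin{cases}
\dfrac{A(x)}{2\xi}\Bigl(1-\dfrac{A(x)}{A(\rho)}\Bigr),&\rho\le x,\\[2ex]
\dfrac{\rho-x}{1+(\rho-x)/(x\xi)},&\rho\ge x.
\end{cases}
\end{equation*}
On $\rho=x$, both branches have $\varphi=0$, $\varphi_\rho=1$, and $\varphi_x=-1$. Hence $\Psi(\rho,x):=p(x)\varphi(\rho,x)$ is continuously differentiable. Moreover, $\Psi_\rho>0$.

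\begin{lemma}[Pointwise inequality]\label{lem:calibration}
If $\lambda^2\ge1/10$, then
\begin{equation*}
\Gamma(\rho,x):=\Psi_x+2\sqrt{p(x)\Psi_\rho}-p(\rho)\ge0,
\end{equation*}
with equality only for $\rho=x$.
\end{lemma}

\begin{proof}
Since $p'(x)=-2\xi$, we have
\begin{equation*}
\Gamma=-2\xi\varphi+p(x)\bigl(\varphi_x+2\sqrt{\varphi_\rho}\bigr)-p(\rho).
\end{equation*}

First let $\rho\le x$. Put $\zeta=A(x)/A(\rho)$ and $\theta=(1-\rho)/\xi\ge1$. Then $\varphi_\rho=\zeta^2\theta$ and
\begin{align*}
\varphi_x&=\Bigl(1+\frac{A(x)}{2\xi^2}\Bigr)(1-\zeta)-\zeta,\\
p(\rho)-p(x)&=\xi^2(\theta^2-1)=A(x)(\zeta-1)/\zeta .
\end{align*}
Substitution gives
\begin{equation*}
\frac\Gamma\zeta=\frac{\xi^4(\theta^2-1)^2}{A(x)}-\frac{p(x)}2\bigl(\theta^2+3-4\sqrt\theta\bigr).
\end{equation*}
The function $v+3-4v^{1/4}$ and its derivative vanish at $v=1$, and its second derivative is at most $3/4$ for $v\ge1$. Thus $\theta^2+3-4\sqrt\theta\le\frac38(\theta^2-1)^2$. Furthermore,
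\begin{equation*}
\frac{p(x)A(x)}{\xi^4}\le\frac{\xi^2-\lambda^2}{\xi^4}\le\frac1{4\lambda^2}<\frac{16}3 .
\end{equation*}
Hence $\Gamma>0$ for $\theta>1$.

Now let $\rho\ge x$. Put $d=\rho-x$, $\alpha(x)=1/(x\xi)$, and $m=1+\alpha d\in[1,1+1/x]$. Then
\begin{gather*}
\varphi_\rho=1/m^2,\qquad\varphi_x=-(1+\alpha'd^2)/m^2,\\
p(\rho)=p(x)-2\xi d+d^2,\qquad\alpha^2+\alpha'=2/(x\xi^2).
\end{gather*}
Substitution gives $\Gamma=-(d/m)^2P(m)$, where
\begin{equation*}
P(m)=m^2-\frac{2(m-1)}x-\frac{2\lambda^2}{x\xi^2}.
\end{equation*}
Since $P$ is convex, it suffices to show that it is negative at both endpoints. We have $P(1)<0$ because $x\xi^2\le4/27<2\lambda^2$. At the other endpoint,
\begin{align*}
x^2\xi^2P(1+1/x)&=x^2\xi^2+(\xi^2-\lambda^2)(1-2\xi)-\lambda^2\\
&\le\tfrac1{16}+\tfrac1{27}-\tfrac1{10}<0,
\end{align*}
where we used $0<\xi^2-\lambda^2<\xi^2$ and $\xi^2(1-2\xi)\le1/27$.
\end{proof}

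\begin{lemma}[Least energy]\label{lem:energy}
Let $E_K$ be the infimum of the energies of excursions in $\R$ that reach $1$. Then $E_K<B_0$ if $\lambda^2\ge1/10$, and $E_K\le1.03B_0$ otherwise.
\end{lemma}

\begin{proof}
Let $\lambda^2\ge1/10$, and suppose that $E_K\ge B_0$. Apply Lemma~\ref{lem:front} with $I=\R$, $E=B_0$, and $\bar\rho=1$. The function $R$ is periodic in $t$, and we average over one period. Since $U'=p$, the map $U$ is a diffeomorphism from $(0,\rho_-)$ to $(0,B_0)$. For $\widetilde R(x,t)=R(U(x),t)$, inequality~\eqref{eq:averaged} becomes
\begin{equation}\label{eq:tilde}
\av{p(x)/\widetilde R_x-p(\widetilde R)}\le0\qquad\text{for a.e. }x.
\end{equation}

Let $J(x)=\av{\Psi(\widetilde R,x)}$ and $0<x_1<x_2<\rho_-$. Since $\Psi_\rho>0$, the function $x\mapsto\Psi(\widetilde R(x,t),x)+Cx$ is nondecreasing on $[x_1,x_2]$ for large $C$. Using this, then~\eqref{eq:tilde} and the arithmetic-geometric mean inequality, we get
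\begin{align*}
J(x_2)-J(x_1)&\ge\int_{x_1}^{x_2}\av{\Psi_x+\Psi_\rho\widetilde R_x}\,dx\\
&\ge\int_{x_1}^{x_2}\av{\Gamma(\widetilde R,x)}\,dx .
\end{align*}

As $x\to\rho_-$, we have $\limsup J\le0$, because $\varphi\le1$ and $p(\rho_-)=0$. To treat $x\to0$, note that a constant input over a unit interval gives $R(s,t)\ge cs$ with $c>0$. Since $U$ is concave on $[0,\rho_-]$, it follows that $\widetilde R\ge c'x$ with $c'>0$. Together with $\varphi\ge-2x^2/(\xi\rho)$, this gives $\liminf_{x\to0}J\ge0$.

Hence $\int_0^{\rho_-}\av\Gamma\,dx\le0$. By Lemma~\ref{lem:calibration}, $\widetilde R(x,t)=x$ almost everywhere. So $\widetilde R_x=1$ and $\widetilde R_t=0$ wherever $\widetilde R$ is differentiable, and~\eqref{eq:pointwise} reduces to $K\ge0$ almost everywhere. This is impossible for a nonzero gain of zero mean.

If $\lambda^2<1/10$, define $\hat p\ge p$ on $[0,1]$ by
\begin{equation*}
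\rho\,\hat p(\rho)=\rho\,p(\rho)+\bigl((\rho-\tfrac12)^+\bigr)^2(1-\rho).
\end{equation*}
The right-hand side is continuously differentiable, concave on $[0,\frac12]$, and affine on $[\frac12,1]$, hence concave. An input that reaches $1$ for $\hat p$ also does so for $p$. By Lemma~\ref{lem:harmonic},
\begin{align*}
E_K\le\int_0^1\hat p^+d\rho&\le B_0+\int_{1/2}^1\frac{(\rho-\frac12)^2(1-\rho)}\rho\,d\rho\\
&=B_0+\tfrac14\log2-\tfrac16<B_0+0.007 .
\end{align*}
In this case $\rho_->0.68$, so $B_0>1/4$ by~\eqref{eq:B0}. The claim follows.
\end{proof}

\begin{pfof}{Theorem~\ref{thm:single}}
Let $E>E_K$. Take an excursion that reaches $1$ with energy less than $E$. Continuing it briefly with a large constant input, we reach some $\bar\rho>1$ with energy at most $E$. After a shift by whole periods, this excursion lies in $(0,L)$, where $L$ is a multiple of the period. Lemma~\ref{lem:prob} and the Markov property at multiples of $L$ give $\EE\tau\le2Le^{E/\varepsilon^2}$ for small $\varepsilon$. Thus $\CB(u)\le E_K$, and Lemma~\ref{lem:energy} completes the proof.
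\end{pfof}

\section{Control Design}
We now construct zero-mean pulses that exchange activity between coordinates. They use the rotation principle of~\cite{acw,cdi}, applied here to the nonlinear terms as well.

Let $n\ge2$, and fix any connected graph on the coordinates $\{1,\dots,n\}$. Its edges are the pairs between which feedback is allowed. Let $\Omega_{jk}=\mathbf e_j\mathbf e_k^\top-\mathbf e_k\mathbf e_j^\top$. A \emph{pulse sequence} is a piecewise constant, $1$-periodic matrix function $V$ of zero mean, each of whose values is a multiple of $\Omega_{jk}$ for a single edge $\{j,k\}$. Define
\begin{equation*}
p_\circ(\rho)=-\frac1{n|B_\rho|}\int_{B_\rho}\dv F,\qquad B_\rho=\{|z|^2<\rho\},
\end{equation*}
for $\rho>0$, and define $p_\circ(0)$ by continuity.

\begin{theorem}[Zero-mean pulse design]\label{thm:design}
Suppose that $B_{\rho_0}\subseteq D$ and $p_\circ>0$ on $[0,\rho_0)$. For every $\eta>0$, there are a pulse sequence $V$ and $T_0>0$ such that, for all $T\in(0,T_0]$, the input $u=-T^{-1}V(t/T)z\in\CU_0$ achieves
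\begin{equation*}
\liminf_{\varepsilon\to0}\varepsilon^2\log\EE\tau\ge\int_0^{\rho_0}p_\circ(\rho)\,d\rho-\eta .
\end{equation*}
\end{theorem}

\begin{proof}
Let $U_\circ(\rho)=\int_0^\rho p_\circ$. Choose $0<\rho'<\rho''<\rho_0$ and $\theta\in(0,1)$ with
\begin{equation*}
\theta\bigl(U_\circ(\rho'')-U_\circ(\rho')\bigr)\ge U_\circ(\rho_0)-\eta/2 .
\end{equation*}
Let $\beta>0$ be small. All estimates below are for $|y|^2\le\rho''$.

We first construct $V$. By the divergence theorem, the Haar average of $gy\cdot F(gy)$ over $g\in SO(n)$ is $-|y|^2p_\circ(|y|^2)$. By uniform continuity, a finite convex combination with weights $\alpha_l$ at rotations $g_l$ approximates this average within $\beta/2$, uniformly in $y$.

Every rotation is a finite product of coordinate-plane rotations. Conjugation by a quarter turn in the plane $(k,k')$ converts rotations in the plane $(j,k)$ into rotations in the plane $(j,k')$. Since the graph is connected, rotations along its edges thus generate $SO(n)$. Hence, for any $\beta'\in(0,1)$, there is a path $g(s)$ on $[0,\frac12]$ that starts at the identity, moves by edge rotations at piecewise constant speed, and rests at each $g_l$ for a time $(1-\beta')\alpha_l/2$. Extend it by $g(1-s)=g(s)$ and by periodicity. Then $V=-g'g^{-1}$ satisfies $V(1-s)=-V(s)$, so it is a pulse sequence.

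Let $G(y,s)=g(s)^\top F(g(s)y)$ and $\overline G=\int_0^1G\,ds$. For small $\beta'$,
\begin{equation*}
y\cdot\overline G(y)\le-|y|^2p_\circ(|y|^2)+\beta .
\end{equation*}
The process $y=g(t/T)^\top z$ has $|y|=|z|$ and solves $dy=G(y,t/T)dt+\varepsilon\,dW'$, where $W'$ is a Brownian motion.

We next construct a Lyapunov function. Set $\Theta_0(y)=\theta U_\circ(|y|^2)$. It is smooth, because $p_\circ(|y|^2)$ is an average of the smooth functions $-\dv F(rgy)/n$ over $r\in[0,1]$ and $g\in SO(n)$. We have
\begin{equation*}
\overline G\cdot\nabla\Theta_0+\tfrac12|\nabla\Theta_0|^2\le-2\theta(1-\theta)|y|^2p_\circ^2+2\beta p_\circ .
\end{equation*}
Fix $\beta$ so that the right-hand side is at most $-2c<0$ on the annulus $\rho'\le|y|^2\le\rho''$. Define
\begin{equation*}
\Theta(y,t)=\Theta_0+T\int_0^{t/T}\bigl(\overline G(y)-G(y,s)\bigr)\cdot\nabla\Theta_0\,ds .
\end{equation*}
The integral is periodic in $t$, so $\Theta-\Theta_0$ and its first two derivatives in $y$ are $\mathcal O(T)$. For small $T$, on the annulus,
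\begin{equation*}
\Xi:=\Theta_t+G\cdot\nabla\Theta+\tfrac12|\nabla\Theta|^2\le-c .
\end{equation*}

By It\^o's formula, $e^{\Theta/\varepsilon^2}$ has drift $e^{\Theta/\varepsilon^2}(\Xi/\varepsilon^2+\frac12\Delta\Theta)$. For small $\varepsilon$, this drift is negative on the annulus. Stop when $|y|^2$ reaches $\rho''$, which happens before $\tau$. Dynkin's formula gives
\begin{equation*}
e^{(\theta U_\circ(\rho'')-CT)/\varepsilon^2}\le1+\frac C{\varepsilon^2}e^{(\theta U_\circ(\rho')+CT)/\varepsilon^2}\,\EE\tau,
\end{equation*}
with $C$ independent of small $T$ and $\varepsilon$. Requiring also $2CT_0\le\eta/2$ completes the proof.
\end{proof}

\begin{theorem}[Optimal barrier]\label{thm:optimal}
Let $n\ge2$ and $D=B_{\rho_1}$. Suppose that $\dv F(z)=\delta(|z|^2)$ on $D$, where $\delta$ is Lipschitz and nondecreasing and $\delta(0)<0$. If $n\ge3$, suppose also that $\rho\,\delta(\rho)$ is convex. Then, for every $Q\ge0$,
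\begin{equation*}
\lim_{\varepsilon\to0}\varepsilon^2\log\sup_{u\in\CU_Q}\EE\tau=\sup_{u\in\CU_Q}\CB(u)=\int_0^{\rho_1}p_\circ^+\,d\rho .
\end{equation*}
This value is approached by pulse sequences on any connected graph.
\end{theorem}

\begin{proof}
Here $p_\circ$ is the function~\eqref{eq:pdelta}, which is a contraction profile by Remark~\ref{rem:profiles}. Theorem~\ref{thm:limit} gives the upper bounds. Since $p_\circ$ is nonincreasing, it is positive on a maximal interval $[0,\rho_0)\subseteq[0,\rho_1)$, and $\int_0^{\rho_0}p_\circ=\int_0^{\rho_1}p_\circ^+$. Theorem~\ref{thm:design} gives the lower bounds.
\end{proof}

\section{Examples}
Throughout this section, $D=B_{\rho_1}$, and $B^\star=\sup_{u\in\CU_Q}\CB(u)$ for an arbitrary $Q\ge0$. For a network of $N$ populations, $n=2N$, and we assume that the mean damping $\gamma=-\dv F(0)/(2N)$ is positive.

\textbf{One population.}
The simulations in~\cite{zhao} use $a=b=1$ and $\sigma=-0.9$. Their pulses increase the squared basin radius from about $0.68$ to about $0.83$. By Theorem~\ref{thm:single}(i), the same pulses bring the barrier strictly below $B_0\approx0.254$ for every $\rho_1\in[\rho_-,1]$.

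If $\rho_-\le\rho_1\le4a/3-\rho_-$, no other admissible input helps either. Indeed, $\dv F=\delta(|z|^2)$, where $\delta(\rho)=2\sigma+8ab\rho-6b\rho^2$ is symmetric about its maximum at $2a/3$. So Remark~\ref{rem:profiles} applies to $\delta(\min\{\rho,\rho_-\})$. The resulting profile equals $-h$ up to $\rho_-$ and is negative beyond, since $\delta(\rho_-)>0$. Hence $B^\star=B_0$. In particular, no open-loop waveform raises the barrier in this range.

\textbf{Subcritical Hopf networks.}
Consider
\begin{equation*}
F_j(z)=(\mathsf Az)_j+(c+i\nu_j)|z_j|^2z_j,\qquad j=1,\dots,N,
\end{equation*}
where $z_j\in\mathbb C$, $c>0$, and $\nu_j\in\R$. The real-linear map $\mathsf A$ is arbitrary and contains the excitabilities, frequencies, and coupling. Then $\dv F=-2N\gamma+4c|z|^2$ and $p_\circ(\rho)=\gamma-2c\rho/(N+1)$. Theorem~\ref{thm:optimal} applies for every $\rho_1$. For $\rho_1\ge(N+1)\gamma/(2c)$, it gives
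\begin{equation*}
B^\star=\frac{(N+1)\gamma^2}{4c}.
\end{equation*}
The optimum depends on $\mathsf A$ only through its trace. Without control, identical uncoupled populations have a barrier of at most $\gamma^2/(2c)$, the value for one population. Zero-mean pulses can thus multiply it by nearly $(N+1)/2$.

\textbf{Networks of bistable populations.}
Take $N$ copies of~\eqref{eq:single} with arbitrary $\sigma_j$, $\omega_j$, and linear coupling, and let $\rho_1\le4a/3$. On $D$,
\begin{equation*}
-2N\gamma\le\dv F\le-2N\gamma+8ab|z|^2 .
\end{equation*}
Theorems~\ref{thm:limit} and~\ref{thm:design} then determine the optimum up to $\mathcal O(1/N)$:
\begin{equation*}
\gamma\rho_1-\frac{2ab\rho_1^2}{N+1}\le B^\star\le\gamma\rho_1 .
\end{equation*}
For instance, let $a=b=\rho_1=1$ and take $100$ uncoupled populations, of which $99$ have $\sigma_j=-0.9$ and one focus has $\sigma_j=-0.1$. By~\eqref{eq:B0}, the focus keeps the uncontrolled barrier below $0.003$, whereas $0.872\le B^\star\le0.892$.

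\section{Conclusion}
Under weak isotropic noise, the divergence of the vector field limits how long zero-mean feedback can delay seizure onset. The limit is exact for the class in Theorem~\ref{thm:optimal}. In the range of Theorem~\ref{thm:single}(i), scalar zero-mean gains on one population hasten onset even when they enlarge its basin. In networks, pulses that exchange activity between populations can raise the barrier substantially, although our design needs large, fast gains and access to every population. Open problems include Theorem~\ref{thm:single}(i) on the last tenth of the bistable range and for thresholds above $a$, and the exact optimum for nonradial divergence. Feedback that balances the delivered charge while keeping a positive mean gain lies outside $\CU_Q$, and its effect on the barrier remains to be determined.

\end{document}
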